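# Explicit Regularization Methods for the Split Equality Problems: Unbounded Regularizers, Unbounded Subdifferentials and Sharp Residual Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit regularization methods for consistent systems of split equality problems in Hilbert spaces. They converge strongly for all hemicontinuous, uniformly monotone regularizing mappings, and they use no constant of the problem. In the relaxed method, the sets are sublevel sets of arbitrary real-valued lower semicontinuous convex functions. Neither the regularizing mappings nor the subdifferentials need to be bounded on bounded sets. The residuals of the equations are $o(1/n)$. A constraint whose subdifferential has modulus $\omega$ near the limit point is violated by $o(n^{-1/2}\omega(n^{-3/2}))$. In infinite dimensions, no deterministic first-order method can guarantee a better order in either estimate.

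**Keywords** Hilbert space · Split equality problem · Regularization · Relaxed projection · Rate of convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C25

## 1 Introduction

Moudafi's *split equality problem* [14] asks for points $x$ and $y$ in two closed convex sets such that $Ax=By$, where $A$ and $B$ are bounded linear operators. It describes two agents with linearly coupled decisions [1], and for $B=I$ it is the split feasibility problem of Censor and Elfving [5].

We deal with finite systems of such problems. Let $H_1,H_2,H$ be real Hilbert spaces. For $i=1,\dots,N$, we are given closed convex sets $C_i\subset H_1$ and $Q_i\subset H_2$, bounded linear operators $A_i:H_1\to H$ and $B_i:H_2\to H$, and $b_i\in H$. The solution set
$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^N(C_i\times Q_i):\ A_ix-B_iy=b_i,\ i=1,\dots,N\Big\}\tag{1.1}$$
is always assumed to be nonempty. The *residual* $R\ge0$ is defined by
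$$R(x,y)^2=\sum_{i=1}^N\Big(\operatorname{dist}(x,C_i)^2+\operatorname{dist}(y,Q_i)^2+\|A_ix-B_iy-b_i\|^2\Big).$$

These systems are ill-posed in general. Tuyen [21] regularized them with strongly monotone mappings $S:H_1\to H_1$ and $T:H_2\to H_2$. Write $F(x,y)=(Sx,Ty)$ and $G=\nabla(\frac12R^2)$. Suppose that $S,T$ are hemicontinuous and bounded on bounded sets. By [21, Theorem 3.1], the solutions of the implicit equations $Gw+\alpha_nFw=0$ converge strongly, as $\alpha_n\to0^+$, to the point $w^*=(x^*,y^*)$ determined by
$$w^*\in\Omega,\qquad\langle Fw^*,w-w^*\rangle\ge0\quad\forall w\in\Omega.\tag{1.2}$$
By [21, Theorem 3.5], the explicit method
$$\tilde w_{n+1}=\tilde w_n-\varepsilon_n(G\tilde w_n+\alpha_nF\tilde w_n)\tag{1.3}$$
has the same limit if $S,T$ are Lipschitz and the parameters are suitably chosen. The conditions include $\varepsilon_n/\alpha_n\to0$, $\sum\varepsilon_n\alpha_n=\infty$, and a bound on $\varepsilon_n$ involving the operator norms and the constants of $S,T$. The relaxed version [21, Theorem 4.2] treats sublevel sets of convex functions. It also requires their subdifferentials to be bounded on bounded sets, as is customary for relaxed methods (see, e.g., [13]).

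Some of these restrictions have been lifted separately.

- For Lipschitz, strongly monotone $F$, hybrid steepest descent [24] and outer approximation [9] allow simpler parameter rules. A projection-free method for point-to-set operators is studied in [7], and methods for (1.1) without operator norms are given in [18].
- Shehu's theorem on Nesterov's method with critical Tikhonov regularization [20], applied to $\frac12R^2$, gives strong convergence with residual $o(1/n)$. It concerns $Fw=w-a$, and its step size depends on the Lipschitz constant of $G$.
- For strongly monotone variational inequalities with smooth constraints and a bounded feasible set in $\mathbb R^d$, Yao et al. [25] obtain constraint violation $O(1/n)$. For monotone Lipschitz operators and smooth constraints with a Lagrange multiplier, Wu, Luo and Ouyang [22] need $O(\varepsilon^{-1/2})$ constraint gradients to reach accuracy $\varepsilon$.

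In this paper, $S$ and $T$ are only hemicontinuous and uniformly monotone, which is less than even the implicit theorem of [21] requires. We prove the following.

1. A closed-form method with no parameters converges strongly to $w^*$ with residual $o(1/n)$ (Theorem 3.3). In contrast, under the hypotheses of [21], the residuals of (1.3) are not square summable on any problem with $Fw^*\ne0$ (Proposition 3.4).
2. A relaxed method converges strongly for all real-valued lower semicontinuous convex constraint functions, with no bound on their subdifferentials and no constraint qualification. Each constraint has its own rate, determined by its smoothness in an arbitrarily small neighborhood of the limit (Theorem 4.1).
3. In infinite dimensions these rates are sharp among deterministic first-order methods, for every modulus of smoothness (Theorem 5.1).

Our rates are asymptotic and concern residuals. We claim no rate for the distance to $w^*$.

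The methods combine known devices. The averaging with linearized constraints comes from the accelerated Polyak minorant method of Deng, Lan and Lin [6]; see also [12, 26]. That method has the rate $O(n^{-(1+3\nu)/2})$ for convex programs with $\nu$-Hölder gradients and known optimal value. For minimization with mixed or general smoothness, see [27] and [16]. A normalized operator step followed by a projection onto a half-space goes back to Fukushima [8], and our correction steps are Polyak's [17]. What we add is the energy estimate (3.7), which joins acceleration to an arbitrary uniformly monotone regularizer, and a test that makes boundedness of the subdifferentials unnecessary at the cost of finitely many corrections in the whole run.

## 2 Preliminaries

In this section $X$ is a real Hilbert space. We write $\mathbb B(p,\delta)$ for a closed ball, and $t^\pm=\max\{\pm t,0\}$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies
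$$\langle v-P_Dv,u-P_Dv\rangle\le0\qquad\forall v\in X,\ u\in D.\tag{2.1}$$
The convex function $\frac12\operatorname{dist}(\cdot,D)^2$ has the nonexpansive gradient $I-P_D$. A lower semicontinuous convex function $f:X\to\mathbb R$ is continuous and weakly lower semicontinuous, and $\partial f$ is monotone with nonempty values. These facts can be found in [2].

**Definition 2.1** A mapping $F:X\to X$ is

a) *hemicontinuous* if $F(u+tv)\rightharpoonup Fu$ as $t\to0^+$, for all $u,v\in X$;

b) *uniformly monotone* if for every $t>0$ there is $\kappa_t>0$ such that $\langle Fu-Fv,u-v\rangle\ge\kappa_t$ whenever $\|u-v\|\ge t$.

Every strongly monotone mapping is uniformly monotone. The converse fails for $Fu=\|u\|^2u$.

**Definition 2.2** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. A lower semicontinuous convex function $f:X\to\mathbb R$ is *$\omega$-smooth on a set $U$*, with constant $M$, if
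$$\|\xi-\xi'\|\le M\omega(t)$$
whenever $t>0$, $u,u'\in U$, $\|u-u'\|\le t$, $\xi\in\partial f(u)$ and $\xi'\in\partial f(u')$. It is *$\omega$-smooth near $p$* if this holds on some ball centered at $p$.

Taking $t=\max\{s,\|u-u'\|\}$ in this definition gives
$$\|\xi-\xi'\|\le M\omega(s)\big(1+\|u-u'\|/s\big)\qquad\forall s>0.\tag{2.2}$$

**Lemma 2.3** [19] *A monotone operator $X\to2^X$ with nonempty values at all points is bounded on a neighborhood of each point.*

In particular, every lower semicontinuous convex $f:X\to\mathbb R$ is $\omega$-smooth near every point for $\omega\equiv1$.

**Lemma 2.4** [23] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\mu_n$ for all large $n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup\mu_n\le0$. Then $a_n\to0$.*

**Lemma 2.5** *Let $F:X\to X$ be hemicontinuous and uniformly monotone.*

i) *For every $\tau>0$ there is $\gamma_\tau\in(0,1)$ such that*
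$$\langle Fu-Fv,u-v\rangle\ge\gamma_\tau\big(\tfrac12\|u-v\|^2-\tau\big)\qquad\forall u,v\in X.$$

ii) *Problem (1.2) has exactly one solution for every nonempty closed convex $\Omega\subset X$.*

*Proof* i) Put $t=\sqrt{2\tau}$. If $\|u-v\|<t$, the right side is negative and the left side is nonnegative. Otherwise, divide $[v,u]$ into $k=\lfloor\|u-v\|/t\rfloor\ge\|u-v\|/(2t)$ equal parts, with endpoints $p_0,\dots,p_k$. Each part has length at least $t$, so
$$\langle Fu-Fv,u-v\rangle=k\sum_{l=1}^k\langle Fp_l-Fp_{l-1},p_l-p_{l-1}\rangle\ge k^2\kappa_t\ge\frac{\kappa_t}{4t^2}\|u-v\|^2.$$
Thus $\gamma_\tau=\min\{1/2,\kappa_t/(2t^2)\}$ works.

ii) Fix $u_0\in\Omega$. By i), $\langle Fu,u-u_0\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$. For a monotone hemicontinuous mapping, this condition implies that (1.2) is solvable [3]. Two solutions $u,v$ satisfy $\langle Fu-Fv,u-v\rangle\le0$, so they coincide. □

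The next lemma uses the classical fact that a sequence which is Fejér monotone with respect to a ball has finite length (see [2, Chapter 5]).

**Lemma 2.6** *Let $\Phi:X\to\mathbb R$ be lower semicontinuous and convex, and suppose that $\Phi\le\eta/2$ on $\mathbb B(p,\varrho)$, where $\eta,\varrho>0$. Start at $u=u^0$ and, as long as $\Phi(u)>\eta$, replace $u$ by*
$$u-\frac{\Phi(u)}{\|\xi\|^2}\,\xi,\qquad\xi\in\partial\Phi(u).\tag{2.3}$$
*The process stops after finitely many steps, at a point $\hat u$ with*
$$\tfrac12\|\hat u-p\|^2+\varrho\|\hat u-u^0\|\le\tfrac12\|u^0-p\|^2.$$

*Proof* Suppose that $\Phi(u)>\eta$. Then $u$ is not a minimizer, so $\xi\ne0$. Put $e=\xi/\|\xi\|$ and $t=\Phi(u)/\|\xi\|$. From
$$\Phi(u)+\langle\xi,p+\varrho e-u\rangle\le\Phi(p+\varrho e)\le\Phi(u)/2$$
we get $\langle e,u-p\rangle\ge\varrho+t/2$. Hence the new point $u-te$ satisfies
$$\tfrac12\|u-te-p\|^2+\varrho t\le\tfrac12\|u-p\|^2.\tag{2.4}$$
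If the process did not stop, the step lengths $t$ would be summable and the points would converge in norm. By Lemma 2.3, the subgradients used would be bounded. Then $\Phi(u)=t\|\xi\|$ would tend to $0$, contrary to $\Phi(u)>\eta$. The stated inequality follows by summing (2.4) and using the triangle inequality. □

## 3 Main Results

### 3.1 General Iterative Method

We first consider finitely many convex inequalities in a real Hilbert space $X$. Let $f_1,\dots,f_m:X\to\mathbb R$ be lower semicontinuous and convex. In this subsection,
$$\Omega=\{w\in X:\ f_j(w)\le0,\ j=1,\dots,m\}\ne\emptyset.$$

**Algorithm 3.1** Take any $w_1=v_1\in X$. For $n\ge1$, put $\theta_n=3/(n+2)$ and proceed as follows.

(a) Compute
$$z_n=(1-\theta_n)w_n+\theta_nv_n,\qquad g_n=\frac{Fv_n}{\max\{1,n^{-1/4}\|Fv_n\|\}}.$$
Choose $\xi_{j,n}\in\partial f_j(z_n)$, and set
$$D_n=\{u:\ f_j(z_n)+\langle\xi_{j,n},u-z_n\rangle\le0,\ j=1,\dots,m\},\qquad u_n=P_{D_n}(v_n-\theta_ng_n).$$

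(b) Put $\eta_n=n^{1/4}(\|u_n-v_n\|+\theta_n)$ and
$$\Phi_n(u)=\frac1{\theta_n}\max_{1\le j\le m}\Big[f_j\big((1-\theta_n)w_n+\theta_nu\big)-(1-\theta_n)f_j(w_n)\Big].$$
Starting at $u=u_n$, apply the *correction* (2.3) with $\Phi=\Phi_n$ as long as $\Phi_n(u)>\eta_n$. Call the final point $v_{n+1}$.

(c) Set $w_{n+1}=(1-\theta_n)w_n+\theta_nv_{n+1}$.

The subgradient inequality gives $\Omega\subset D_n$, so $u_n$ is well defined. In (b), if $j$ attains the maximum, then every subgradient of $f_j$ at $(1-\theta_n)w_n+\theta_nu$ belongs to $\partial\Phi_n(u)$.

**Theorem 3.2** *Let $F:X\to X$ be hemicontinuous and uniformly monotone, and let $w^*$ be the solution of (1.2). Then Algorithm 3.1 has the following properties.*

i) *The total number of corrections, over all iterations, is finite.*

ii) *$w_n\to w^*$ and $v_n\to w^*$ in norm.*

iii) *If $f_j$ is $\omega$-smooth near $w^*$, for some index $j$ and some modulus $\omega$, then*
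$$f_j(w_n)^+=o\big(n^{-1/2}\omega(n^{-3/2})\big).$$

*If all the $\partial f_j$ are bounded on bounded sets, then ii) and iii) also hold when (b) is replaced by $v_{n+1}=u_n$.*

*Proof* By Lemma 2.3, there are $\delta,L>0$ such that $F$ and all the $\partial f_j$ are bounded by $L$ on $\mathbb B(w^*,\delta)$. Put $d_n=\|u_n-v_n\|$.

**Step 1. The sequences are well defined and bounded.** By convexity, $\Phi_n\le\max_jf_j$. Hence $\Phi_n(u)\le L\|u-w^*\|$ on $\mathbb B(w^*,\delta)$, and Lemma 2.6 applies with $p=w^*$ and $\varrho_n=\min\{\delta,\eta_n/(2L)\}$. So (b) terminates, and
$$\tfrac12\|v_{n+1}-w^*\|^2+\varrho_n\|v_{n+1}-u_n\|\le\tfrac12\|u_n-w^*\|^2,\tag{3.1}$$
$$f_j(w_{n+1})\le(1-\theta_n)f_j(w_n)+\theta_n\eta_n,\qquad j=1,\dots,m.\tag{3.2}$$

Given $v\in X$, let $u=w^*+\delta Fv/\|Fv\|$, or $u=w^*$ if $Fv=0$. Lemma 2.5 gives
$$\langle Fv,v-w^*\rangle-\delta\|Fv\|=\langle Fv,v-u\rangle\ge\gamma_1\big(\tfrac12\|v-u\|^2-1\big)-L\|v-u\|.$$
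The right side is bounded below, and it is nonnegative when $\|v-w^*\|$ is large. Now $g_n$ is $Fv_n$ multiplied by a number in $(0,1]$. Hence there are $K,r>0$ such that
$$\langle g_n,v_n-w^*\rangle\ge\begin{cases}\delta\|g_n\|-K&\text{for all }n,\\ \delta\|g_n\|&\text{if }\|v_n-w^*\|\ge r.\end{cases}\tag{3.3}$$

For large $n$ we have $\theta_n\|g_n\|\le3n^{-3/4}\le\delta$. If, in addition, $\|v_n-w^*\|\ge r$, then
$$\|v_n-\theta_ng_n-w^*\|^2\le\|v_n-w^*\|^2-\theta_n\|g_n\|(2\delta-\theta_n\|g_n\|)\le\|v_n-w^*\|^2.$$
Using (3.1) and $w^*\in D_n$, we conclude that, for all large $n$,
$$\|v_{n+1}-w^*\|\le\|u_n-w^*\|\le\|v_n-\theta_ng_n-w^*\|\le\max\{\|v_n-w^*\|,r+\delta\}.\tag{3.4}$$
Thus $\{v_n\}$ and $\{u_n\}$ are bounded. So are $\{w_n\}$ and $\{z_n\}$, which lie in the convex hull of $\{v_n\}$.

**Step 2. An energy estimate.** Define
$$\Gamma_n=\tfrac12\|v_n-w^*\|^2,\qquad h_n=\langle Fw^*,w_n-w^*\rangle,\qquad E_n=\Gamma_n+h_n,$$
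and put $\sigma_n=\langle g_n-Fw^*,v_n-w^*\rangle$. For every $\tau>0$,
$$\sigma_n\ge\gamma_\tau(\Gamma_n-\tau)^+\quad\text{for all large }n.\tag{3.5}$$
Indeed, if $g_n=Fv_n$, this follows from monotonicity and Lemma 2.5. Otherwise $\|g_n\|=n^{1/4}$, and (3.3) gives $\sigma_n\ge\delta n^{1/4}-K-L\|v_n-w^*\|$. This lower bound tends to infinity, while $\Gamma_n$ is bounded.

By (2.1), $\langle v_n-\theta_ng_n-u_n,w^*-u_n\rangle\le0$. Therefore
$$\begin{aligned}\tfrac12\|u_n-w^*\|^2+\tfrac12d_n^2&\le\Gamma_n-\theta_n\langle g_n,u_n-w^*\rangle\\&=\Gamma_n-\theta_n\langle Fw^*,u_n-w^*\rangle-\theta_n\sigma_n-\theta_n\langle g_n-Fw^*,u_n-v_n\rangle\\&\le\Gamma_n-\theta_n\langle Fw^*,u_n-w^*\rangle-\theta_n\sigma_n+\tfrac14d_n^2+K_1n^{-3/2},\end{aligned}\tag{3.6}$$
where $K_1=9(1+L)^2$. In the last line we used $\theta_n^2\|g_n-Fw^*\|^2\le K_1n^{-3/2}$.

Since $\eta_n\ge n^{1/4}\theta_n$, we have $\varrho_n\ge L\theta_n$ for large $n$. Then (3.1) yields
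$$\Gamma_{n+1}+\theta_n\langle Fw^*,v_{n+1}-u_n\rangle\le\tfrac12\|u_n-w^*\|^2.$$
By (c), $\theta_n\langle Fw^*,v_{n+1}-w^*\rangle=h_{n+1}-(1-\theta_n)h_n$. Combining these two relations with (3.6), we obtain, for all large $n$,
$$E_{n+1}+\tfrac14d_n^2\le E_n-\theta_n(\sigma_n+h_n)+K_1n^{-3/2}.\tag{3.7}$$

**Step 3. Weak cluster points of $\{w_n\}$ belong to $\Omega$.** Put $Y_n=\sum_{k=1}^nkd_k^2$. Multiply (3.7), with index $k$, by $k$, discard $\sigma_k\ge0$, and sum by parts. This gives a constant $K_2$ such that
$$Y_n\le K_2\Big(\sqrt n+n|E_{n+1}|+\sum_{k=1}^n(|E_k|+|h_k|)\Big).\tag{3.8}$$
In particular, $Y_n=O(n)$. By the Cauchy–Schwarz inequality,
$$\sum_{k=1}^nk^2d_k\le\Big(\sum_{k=1}^nk^3\Big)^{1/2}Y_n^{1/2}\le n^2Y_n^{1/2}.\tag{3.9}$$
The weights $W_k=k(k+1)(k+2)$ satisfy
$$W_k(1-\theta_k)=W_{k-1},\qquad W_k\theta_k\le6k^2,\qquad W_k\theta_k^2\le9k.\tag{3.10}$$
Multiplying (3.2), with index $k$, by $W_k$ and summing, we find
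$$W_nf_j(w_{n+1})\le O(1)+6n^{1/4}\sum_{k=1}^nk^2(d_k+\theta_k)=O(n^{11/4}).$$
Hence $\limsup f_j(w_n)\le0$ for each $j$, and the claim follows from weak lower semicontinuity. Since $\{w_n\}$ is bounded, (1.2) now implies $\liminf h_n\ge0$, that is, $h_n^-\to0$.

**Step 4. Strong convergence.** Fix $\tau>0$. By (3.5) and $\gamma_\tau<1$, for large $n$ we have $\sigma_n+h_n\ge\gamma_\tau(E_n-\tau)-h_n^-$. Thus (3.7) gives
$$(E_{n+1}-\tau)^+\le(1-\gamma_\tau\theta_n)(E_n-\tau)^++\theta_nh_n^-+K_1n^{-3/2}.$$
The last two terms are $o(\theta_n)$, so $(E_n-\tau)^+\to0$ by Lemma 2.4. As $\tau$ is arbitrary, $\limsup E_n\le0$. Since $0\le\Gamma_n\le E_n+h_n^-$, it follows that $v_n\to w^*$. Lemma 2.4, applied to
$$\|w_{n+1}-w^*\|\le(1-\theta_n)\|w_n-w^*\|+\theta_n\|v_{n+1}-w^*\|,$$
gives $w_n\to w^*$. This proves ii).

Consequently $z_n\to w^*$, and $u_n\to w^*$ by the middle inequality in (3.4). Moreover, $E_n\to0$ and $h_n\to0$, so (3.8) now gives
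$$Y_n=o(n).\tag{3.11}$$

**Step 5. The corrections cease.** Let $z_n'=(1-\theta_n)w_n+\theta_nu_n$, so that $\|z_n'-z_n\|=\theta_nd_n$. Take $\xi_{j,n}'\in\partial f_j(z_n')$. The affine function $\ell(u)=f_j(z_n)+\langle\xi_{j,n},u-z_n\rangle$ satisfies $\ell(w_n)\le f_j(w_n)$ and $\ell(u_n)\le0$. Hence
$$\begin{aligned}f_j(z_n')&\le f_j(z_n)+\langle\xi_{j,n}',z_n'-z_n\rangle\\&\le\ell(z_n')+\|\xi_{j,n}'-\xi_{j,n}\|\theta_nd_n\\&\le(1-\theta_n)f_j(w_n)+\|\xi_{j,n}'-\xi_{j,n}\|\theta_nd_n.\end{aligned}\tag{3.12}$$
For large $n$, both $z_n$ and $z_n'$ lie in $\mathbb B(w^*,\delta)$, and so $\Phi_n(u_n)\le2Ld_n\le\eta_n$. No correction is then made, and $w_{n+1}=z_n'$. Together with Step 1, this proves i).

**Step 6. The rate.** Let $f_j$ be $\omega$-smooth near $w^*$ with constant $M$. By (3.12) and (2.2), there is $k_0$ such that, for all $k\ge k_0$ and all $s>0$,
$$f_j(w_{k+1})\le(1-\theta_k)f_j(w_k)+M\omega(s)\big(\theta_kd_k+\theta_k^2d_k^2/s\big).$$
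Take $s=(n+1)^{-3/2}$, multiply by $W_k$ and sum over $k_0\le k\le n$. By (3.9)–(3.11),
$$W_nf_j(w_{n+1})\le O(1)+M\omega(s)\Big(6n^2Y_n^{1/2}+9(n+1)^{3/2}Y_n\Big)=O(1)+\omega(s)\,o(n^{5/2}).$$
Since $\omega(s)\ge s\,\omega(1)$, we have $n^{5/2}\omega(s)\to\infty$, so the term $O(1)$ is absorbed. Division by $W_n\ge n^3$ proves iii).

Finally, suppose that all the $\partial f_j$ are bounded on bounded sets and that we always take $v_{n+1}=u_n$. Then (3.1) is trivial, so the sequences are bounded as in Step 1. By (3.12), $\Phi_n(u_n)\le K_3d_n$ for some constant $K_3$. Thus (3.2) holds for all large $n$, which is all that Steps 2–6 need. □

### 3.2 Explicit Iterative Method

We return to the system (1.1). Let $X=H_1\times H_2$ with the product inner product, and let $F=(S,T)$. The gradient of the convex function $\frac12R^2$ is
$$G(x,y)=\sum_{i=1}^N\Big(x-P_{C_i}x+A_i^*(A_ix-B_iy-b_i),\ \ y-P_{Q_i}y-B_i^*(A_ix-B_iy-b_i)\Big).$$
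For any $w_1=v_1\in X$ and $\theta_n=3/(n+2)$, define $w_n=(x_n,y_n)$ by
$$\begin{aligned}z_n&=(1-\theta_n)w_n+\theta_nv_n,\\ p_n&=v_n-\frac{\theta_nFv_n}{\max\{1,n^{-1/4}\|Fv_n\|\}},\\ v_{n+1}&=p_n-\frac{\big(\frac12R(z_n)^2+\langle Gz_n,p_n-z_n\rangle\big)^+}{\|Gz_n\|^2}\,Gz_n,\\ w_{n+1}&=(1-\theta_n)w_n+\theta_nv_{n+1},\end{aligned}\tag{3.13}$$
where $v_{n+1}=p_n$ if $Gz_n=0$. As in (1.3), an iteration evaluates each of $S,T,P_{C_i},P_{Q_i},A_i,B_i,A_i^*,B_i^*$ once.

**Theorem 3.3** *Suppose that $\Omega\ne\emptyset$ and that $S,T$ are hemicontinuous and uniformly monotone. Then the sequence $(x_n,y_n)$ generated by (3.13) converges strongly to the unique solution $(x^*,y^*)$ of (1.2). Moreover, for $i=1,\dots,N$,*
$$\operatorname{dist}(x_n,C_i)+\operatorname{dist}(y_n,Q_i)+\|A_ix_n-B_iy_n-b_i\|=o(1/n).$$

*Proof* The mapping $F$ is hemicontinuous. It is uniformly monotone because $\|w-w'\|\ge t$ forces one component of $w-w'$ to have norm at least $t/\sqrt2$.

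Take $m=1$ and $f_1=\frac12R^2$, so that $\{f_1\le0\}=\Omega$. If $Gz_n\ne0$, the third line of (3.13) is the projection of $p_n$ onto the half-space $D_n$. If $Gz_n=0$, then $z_n$ minimizes $f_1$, so $f_1(z_n)=0$ and $D_n=X$. Thus (3.13) is Algorithm 3.1 with $v_{n+1}=u_n$.

Since $G$ is Lipschitz, the last assertion of Theorem 3.2 applies with $\omega(t)=t$. It gives $w_n\to w^*$ and $R(w_n)^2=o(n^{-2})$. □

Under the parameter conditions of [21], the method (1.3) is slower on every problem with $Fw^*\ne0$.

**Proposition 3.4** *Let $F$ be continuous with $Fw^*\ne0$. Let $\varepsilon_n,\alpha_n>0$ satisfy $\varepsilon_n/\alpha_n\to0$ and $\sum\varepsilon_n\alpha_n=\infty$. If the sequence (1.3) converges strongly to $w^*$, then $\sum R(\tilde w_n)^2=\infty$. In particular, $R(\tilde w_n)$ is not $O(n^{-a})$ for any $a>1/2$.*

*Proof* The formula for $G$ gives a constant $K$ with $\|Gw\|\le KR(w)$ for all $w$. With $e=Fw^*/\|Fw^*\|$, we have
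$$\begin{aligned}\langle\tilde w_n-\tilde w_{n+1},e\rangle&\ge\varepsilon_n\alpha_n\langle F\tilde w_n,e\rangle-K\varepsilon_nR(\tilde w_n)\\&\ge\varepsilon_n\alpha_n\big[\langle F\tilde w_n,e\rangle-K^2\varepsilon_n/\alpha_n\big]-R(\tilde w_n)^2.\end{aligned}$$
The left side has bounded partial sums, and the bracket tends to $\|Fw^*\|>0$. Since $\sum\varepsilon_n\alpha_n=\infty$, the series $\sum R(\tilde w_n)^2$ diverges. □

## 4 Relaxed Iterative Methods

We now avoid the projections onto $C_i$ and $Q_i$. Suppose that
$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_i=\{y\in H_2:q_i(y)\le0\}.$$
On $X=H_1\times H_2$, define
$$f_i(x,y)=c_i(x),\qquad f_{N+i}(x,y)=q_i(y)\qquad(i=1,\dots,N),$$
$$f_{2N+1}(x,y)=\frac12\sum_{i=1}^N\|A_ix-B_iy-b_i\|^2.$$
The relaxed method is Algorithm 3.1 for these functions and $F=(S,T)$. The set $D_n$ is given by $2N+1$ linear inequalities. By duality, projecting onto it amounts to a quadratic program in $2N+1$ nonnegative variables, whatever the dimension of $X$.

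**Theorem 4.1** *Let $c_i:H_1\to\mathbb R$ and $q_i:H_2\to\mathbb R$ be lower semicontinuous and convex, and suppose that $\Omega\ne\emptyset$. Let $S,T$ be hemicontinuous and uniformly monotone. Then the relaxed method makes finitely many corrections in total, and $w_n=(x_n,y_n)$ converges strongly to the unique solution $(x^*,y^*)$ of (1.2). For each $i$, the following estimates hold.*

i) *$\|A_ix_n-B_iy_n-b_i\|=o(1/n)$.*

ii) *$c_i(x_n)^++q_i(y_n)^+=o(n^{-1/2})$.*

iii) *If $c_i$ is $\omega$-smooth near $x^*$, then $c_i(x_n)^+=o\big(n^{-1/2}\omega(n^{-3/2})\big)$. The same holds for $q_i(y_n)^+$ if $q_i$ is $\omega$-smooth near $y^*$. The modulus may differ from one function to another.*

*Proof* As in Theorem 3.3, $F$ is hemicontinuous and uniformly monotone. The inequalities $f_j\le0$, $j=1,\dots,2N+1$, describe $\Omega$. So Theorem 3.2 gives the finiteness of the corrections and the strong convergence.

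The function $f_{2N+1}$ has a Lipschitz gradient. Hence $f_{2N+1}(w_n)=o(n^{-2})$, which is i). Since $\partial f_i(x,y)=\partial c_i(x)\times\{0\}$, the function $f_i$ is $\omega$-smooth near $w^*$ whenever $c_i$ is $\omega$-smooth near $x^*$. The same argument applies to $q_i$, and iii) follows. By Lemma 2.3, iii) always applies with $\omega\equiv1$, which gives ii). □

**Remark 4.2** If $\nabla c_i$ is $\nu$-Hölder near $x^*$, with $0<\nu\le1$, then $c_i(x_n)^+=o(n^{-(1+3\nu)/2})$. For $\nu=1$ this is $o(n^{-2})$. The method is not given $\nu$, and nonsmoothness of the other constraints does not affect this order.

**Remark 4.3** The boundedness assumptions that we removed exclude even smooth data. On $\ell_2$, with coordinates $x(k)$ and unit vectors $e_k$, let
$$c(x)=\sum_{k\ge1}x(k)^{2k}-1.$$
This function is finite, convex and lower semicontinuous. On a small ball around any point, all coordinates beyond a fixed index have absolute value at most $1/2$, so $\nabla c$ is Lipschitz there. However, $\|\nabla c(e_k)\|=2k$. Thus neither the constraint function $c$ nor the strongly monotone mapping $S=I+\nabla c$ is admissible in [21]. Theorem 4.1 covers both, and gives $c(x_n)^+=o(n^{-2})$.

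## 5 Sharpness of the Rates

Take $N=1$, $H_1=H=\ell_2$, $Q_1=H_2=\mathbb R$ and $B_1=0$, and let $S,T$ be identity mappings. Only the variable $x$ then matters. We consider two classes of problems.

(E) Here $C_1=H_1$, and the problem is $Ax=b$ with $b$ known. A *call* at $(p,p')\in\ell_2\times\ell_2$ returns $Ap$ and $A^*p'$.

(L) Here $A_1=0$ and $b_1=0$, and the problem is $c(x)\le0$. A *call* at $p\in\ell_2$ returns $c(p)$ and a subgradient of $c$ at $p$.

A *deterministic first-order method* reports a point $x_n$ after $n\ge0$ calls. Both $x_n$ and the next query may be arbitrary functions of the first $n$ answers. Apart from finitely many corrections, our methods use a bounded number of calls per iteration. Their rates therefore remain valid when $n$ counts calls.

The next theorem shows that the factor $o(1)$ in these rates cannot be replaced by any prescribed null sequence. The exponents for (E) and for power moduli are classical [10, 15], and Hinder and Jiang [11] give a general way to turn finite-horizon lower bounds into asymptotic ones in Hilbert spaces. We give a direct construction that covers every modulus. It uses a smoothed maximum, as in [10], and adaptively chosen orthonormal vectors, as in [4, 15].

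**Theorem 5.1** *Let $\mu_n>0$ tend to $0$, and let $\omega$ be a modulus.*

i) *For every deterministic first-order method for (E), there is a problem with $\|A\|\le2$ and a solution in the closed unit ball such that $\|Ax_n-b\|\ge\mu_n/n$ for infinitely many $n$.*

ii) *For every deterministic first-order method for (L), there is a Lipschitz convex function $c$, $\omega$-smooth on $\ell_2$ with constant $2$, such that $\{c\le0\}$ meets the closed unit ball and*
$$c(x_n)\ge\mu_nn^{-1/2}\omega(n^{-3/2})\quad\text{for infinitely many }n.$$

*Proof* For $j\ge1$ put $\lambda_j=2^{-j}/3$, and choose $1\le n_1<n_2<\cdots$ with $\mu_{n_j}\le\lambda_j^2/2$. For $k\ge1$ define
$$t_k=\sum_{j:\,2n_j\ge k}2^{-j}(2n_j)^{-3/2},\qquad s_k=\sum_{l\ge k}t_l.$$
Both sequences are positive and nonincreasing. Also $s_k\le\sum_{j:\,2n_j\ge k}2^{-j}(2n_j)^{-1/2}$, so the triangle inequality shows that $s=(s_k)$ has norm at most $1$ in $\ell_2$. Moreover,
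$$t_k\ge\lambda_jn_j^{-3/2}\qquad\text{for }k\le2n_j.\tag{5.1}$$
Write $X_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $X_0=\{0\}$.

i) Define $A_0$ by
$$(A_0x)(1)=x(1),\qquad(A_0x)(k)=x(k)-\frac{s_k}{s_{k-1}}\,x(k-1)\quad(k\ge2),$$
and let $b=s_1e_1$. Then $\|A_0\|\le2$, $A_0s=b$, $A_0X_{k-1}\subset X_k$ and $A_0^*X_k\subset X_k$. The vector $r=A_0x-b$ satisfies $\sum_{l\le k}r(l)/s_l=x(k)/s_k-1$. By the Cauchy–Schwarz inequality,
$$x(k)=0\quad\Longrightarrow\quad\|A_0x-b\|\ge s_k/\sqrt k.\tag{5.2}$$

We take $A=VA_0U^*$, where the linear isometries $U,V$ are built while the method runs. Set $Ve_1=e_1$. At stage $k\ge1$, the previous answers determine $x_{k-1}$ and the query $(p_k,p_k')$. Choose unit vectors

- $Ue_k$, orthogonal to $Ue_1,\dots,Ue_{k-1}$, to $p_1,\dots,p_k$ and to $x_{k-1}$;
- $Ve_{k+1}$, orthogonal to $Ve_1,\dots,Ve_k$ and to $p_1',\dots,p_k'$.

Whatever the later choices are, $U^*p_k\in X_{k-1}$ and $V^*p_k'\in X_k$. Thus $Ap_k$ and $A^*p_k'$ are determined by the vectors already chosen, and the construction is consistent.

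We have $AUs=b$ and $(U^*x_n)(n+1)=0$. For $n=n_j$, (5.1) gives $s_{n+1}\ge\lambda_jn^{-1/2}$. Hence, by (5.2),
$$\|Ax_n-b\|=\|A_0U^*x_n-b\|\ge\frac{\lambda_j}{\sqrt2\,n}\ge\frac{\mu_n}{n}.$$

ii) Put $\omega_k=\omega(t_k)$, $\beta_k=t_k\omega_k$ and $a_k=\sum_{l\ge k}\beta_l$. Then $a_k\le\omega_ks_k$, so $(a_k)\in\ell_2$. Let
$$\Delta=\Big\{\pi\in\ell_2:\ \pi(k)\ge0\ \ \forall k,\ \ \sum_k\pi(k)\le1\Big\},$$
$$c_0(x)=\max_{\pi\in\Delta}\sum_{k\ge1}\Big[\pi(k)\big(a_k-\omega_kx(k)\big)-\tfrac12\beta_k\pi(k)^2\Big].$$
The set $\Delta$ is convex and weakly compact, and the sum is continuous and strictly concave in $\pi$. So there is a unique maximizer $\pi_x$. The function $c_0$ is convex and $\omega_1$-Lipschitz, it has the subgradient $\zeta(x)=-(\omega_k\pi_x(k))_k$, and $c_0(s)=0$. Testing with $\pi=e_k$ shows that
$$x(k)=0\quad\Longrightarrow\quad c_0(x)\ge a_k-\beta_k/2\ge a_k/2.\tag{5.3}$$

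Next we show that
$$x\in X_{k-1}\quad\Longrightarrow\quad\zeta(x)\in X_k.\tag{5.4}$$
Suppose that $x\in X_{k-1}$ and $\pi_x(l)>0$ for some $l>k$. Then $e_k-e_l$ is a feasible direction at $\pi_x$. The derivative of the sum in this direction is
$$a_k-\beta_k\pi_x(k)-a_l+\beta_l\pi_x(l)>a_{k+1}-a_l\ge0,$$
which contradicts maximality.

We now check smoothness. Let $t>0$ and $\|x-x'\|\le t$, and put $\rho=\pi_x-\pi_{x'}$ and $Z=\|\zeta(x)-\zeta(x')\|$. Adding the optimality conditions for $\pi_x$ and $\pi_{x'}$ gives
$$\sum_k\beta_k\rho(k)^2\le\langle\zeta(x)-\zeta(x'),x-x'\rangle\le Zt.\tag{5.5}$$
If $t_k\le t$, then $\omega_k\le\omega(t)$. If $t_k>t$, then $\omega_k^2\le\beta_k\omega(t)/t$. Since $\|\rho\|^2\le2$, we get
$$Z^2=\sum_k\omega_k^2\rho(k)^2\le2\omega(t)^2+\omega(t)Z,$$
and therefore $Z\le2\omega(t)$.

By (5.5), each coordinate of the bounded mapping $\zeta$ is continuous, so $\zeta$ is hemicontinuous. If $\xi\in\partial c_0(x)$, monotonicity gives $\langle\zeta(x+tv)-\xi,v\rangle\ge0$ for all $v$ and all $t>0$. Letting $t\to0^+$ gives $\xi=\zeta(x)$. Hence $\partial c_0(x)=\{\zeta(x)\}$, and $c_0$ is $\omega$-smooth on $\ell_2$ with constant $2$.

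Let $c=c_0\circ U^*$, with $U$ built by the same rule as in i). Then $\partial c(x)=\{U\zeta(U^*x)\}$, so $c$ is also $\omega$-smooth with constant $2$, and $c(Us)=0$. By (5.4), the answer to the $k$th call depends only on $Ue_1,\dots,Ue_k$, so the construction is again consistent. For $n=n_j$, (5.3) and (5.1) yield
$$c(x_n)\ge\frac12\sum_{k=n+1}^{2n}t_k\omega(t_k)\ge\frac{\lambda_j}{2}\,n^{-1/2}\omega(\lambda_jn^{-3/2})\ge\frac{\lambda_j^2}{2}\,n^{-1/2}\omega(n^{-3/2}).$$
Since $\lambda_j^2/2\ge\mu_{n_j}$, assertion ii) follows. □
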